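\documentclass[10pt, conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Optimality Proof for Laxity-Based Opportunistic Scheduling with Identical Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station that serves downloads with deadlines must favor urgent users without giving up multi-user diversity. Wu, Zhang, and Liu showed that their Less-Laxity-Higher-Possible-Rate (L$^2$HPR) policy strikes this balance when $M$ users with arbitrary arrival times share one deadline and a symmetric polymatroid capacity region. As the slot length tends to zero, the policy maximizes the least laxity at all times and is asymptotically optimal in underloaded systems. We prove this theorem by one short induction on the sums of the largest residual file sizes. The argument looks at a single slot at a time and uses no earlier result. It shows that, in the same model, the least laxity under L$^2$HPR is always within $M$ slot lengths of that under any off-line, continuous-time schedule.
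\end{abstract}

%%%%%%%%%%
\section{Introduction}\label{sec:intro}
%%%%%%%%%%
An opportunistic scheduler achieves a higher throughput when it has more users to choose from. If the users download files with deadlines, finishing one file early therefore reduces the capacity left for the others, while postponing it risks a late delivery. The polymatroid capacity region of Sadiq and de Veciana \cite{Sadiq2010} gives a tractable model of this tradeoff, in which any $k$ users can be served at a total rate of at most $g_k$.

For this model, Wu, Zhang, and Liu \cite{Wu2012} introduced the Less-Laxity-Higher-Possible-Rate (L$^2$HPR) policy. Their main result \cite[Theorem~2]{Wu2012} concerns finitely many users with a common deadline. It states that, as the slot length vanishes, L$^2$HPR maximizes the least laxity and is asymptotically optimal in underloaded systems. Their proof, the only one we know of, works with the whole history of the schedule. It records which users have ever overtaken which, bounds the laxity difference of each such pair, and chains these bounds over a set defined by transitive closure. It then distinguishes whether this set contains a completed user and, if not, adds up the service that the set received between successive arrivals.

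Related rules are classical in machine-job scheduling. With the increments $g_k-g_{k-1}$ read as machine speeds, L$^2$HPR is a slotted form of the level algorithm \cite{Horvath1977}. Release dates are treated in \cite{Sahni1979,Labetoulle1984}, and a standard tool is majorization, which compares two schedules through the sums of their $k$ largest remaining workloads \cite{Labetoulle1984}, \cite[Section~5.2]{Pinedo}. The same tool underlies the Longest-Queue-Highest-Possible-Rate policy for symmetric multiaccess queues \cite{Yeh2003}. For identical machines, integer data, and a common deadline, an exchange argument is also available \cite[Theorem~14]{Chen2014}. These arguments establish exact optimality, which L$^2$HPR does not have, because it keeps its ranking for a whole slot while the users overtake one another. Deducing the theorem from them would take a separate approximation argument.

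In this paper, we prove the theorem of \cite{Wu2012} directly, by adding to the majorization inequalities an allowance that is quadratic in $k$. The closest precedent for this device is due to Kuszmaul and Westover \cite[Theorem~5.1]{Kuszmaul2021}. In a game with $n$ cups, they bound the total fill of the $k$ fullest cups by $k(2n-k)$, through a case analysis of the cups that change rank. We avoid such an analysis by examining only the most violated inequality. At that index the allowance forces a gap which no user can cross in one slot, so neither overtaking nor completion has to be followed. For $M$ users and slot length $\Delta t$, this gives a loss of at most $M\Delta t$ in least laxity.

%%%%%%%%%%
\section{System Model}\label{sec:model}
%%%%%%%%%%
We use the identical-deadline model of \cite{Wu2012}. All statements hold for each fixed realization of the traffic.

\subsection{Traffic and Channel Model}
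User $i\in\{1,\ldots,M\}$ arrives at time $A_i\in[0,D)$ and requests a file of size $F_{i,0}>0$, due at the common deadline $D$. The channel is described by multi-user diversity gains $g_k$ that are nondecreasing and concave in $k$, with $g_0=0$. Rates and sizes are normalized so that $g_1=1$. A nonnegative rate vector lies in the polymatroid capacity region if every set $\mathcal{K}$ of users has total rate at most $g_{|\mathcal{K}|}$.

\subsection{Scheduling Process}
We describe a {\it schedule} by its residual file sizes. These are nonincreasing functions $\tilde F_i:[0,D]\to[0,\infty)$ such that $\tilde F_i(t)=F_{i,0}$ for $t\le A_i$ and
\begin{equation}\label{eq:capacity}
\sum_{i\in\mathcal{K}}\big(\tilde F_i(s)-\tilde F_i(t)\big)\le g_{|\mathcal{K}|}\,(t-s)
\end{equation}
for all $\mathcal{K}$ and all $s\le t$. This covers every policy whose rates stay in the capacity region, whether on-line or off-line, slotted or not. In particular, no single residual size falls at a rate above 1. A schedule is {\it feasible} if $\tilde F_i(D)=0$ for all $i$, and the system is {\it underloaded} if a feasible schedule exists.

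The (expected) {\it laxity} of user $i$ is $D-t-\tilde F_i(t)$. As in \cite{Wu2012}, the {\it least laxity} is taken over all users that have arrived, completed or not. For $\min_i A_i\le t\le D$, it equals
\begin{equation}\label{eq:laxity}
\underline{L}(t)=D-t-\max_{i:A_i\le t}\tilde F_i(t).
\end{equation}
We write $\underline{L}^*(t)$ for its supremum over all schedules.

%%%%%%%%%%
\section{Asymptotic Optimality in Identical-Deadline Systems}\label{sec:opt}
%%%%%%%%%%
In this section, we recall the policy, prove one invariant, and read off the theorem from it.

\subsection{The L$^2$HPR Policy}
Slots start at the times $t_n=n\Delta t$, $n\ge0$. We say that user $i$ is {\it admitted} at the first $t_n\ge A_i$, and we continue to count it as admitted after it completes.

\begin{definition}[L$^2$HPR policy \cite{Wu2012}]
At the start of each slot, rank the unfinished admitted users by increasing laxity, that is, by decreasing residual size, with ties broken arbitrarily. Serve the user of rank $j$ at rate $g_j-g_{j-1}$ until the slot ends or its file is complete.
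\end{definition}

By concavity, any $k$ of these rates add up to at most $g_k$, so the policy satisfies \eqref{eq:capacity}. We denote its residual sizes by $F_i(t)$ and its least laxity by $\underline{L}_{\text{L$^2$HPR}}(t)$. Like the proof in \cite{Wu2012}, ours rests on the fact that the first $k$ ranks together receive the full rate $g_k$.

\subsection{An Invariant for the Largest Residual Sizes}
Fix any schedule $\tilde F$. At a given moment, sort the residual sizes of the admitted users, separately for the two schedules, and pad both lists with zeros to length $M+1$:
\begin{align*}
x_1\ge\cdots\ge x_M\ge x_{M+1}=0&\quad\text{under L$^2$HPR},\\
y_1\ge\cdots\ge y_M\ge y_{M+1}=0&\quad\text{under }\tilde F.
\end{align*}
Give position $j$ the allowance $b_j=(M+1-j)\Delta t$. Let $X_k$, $Y_k$, and $B_k$ be the sums of the first $k$ terms of $x$, $y$, and $b$.

\begin{lemma}\label{lem:invariant}
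At every time $t\in[0,D]$,
\begin{equation}\label{eq:invariant}
X_k\le Y_k+B_k,\qquad k=0,1,\ldots,M.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Before any user is admitted, both lists are zero and \eqref{eq:invariant} holds. The state at time $t$ is reached by finitely many steps, each of which either admits one user or runs one slot, with the last slot cut off at $t$. We show that both kinds of step preserve \eqref{eq:invariant}.

{\it a) Admission.} The new user has some size $a$ under L$^2$HPR. It arrived less than $\Delta t$ ago, so its size under $\tilde F$ is $\tilde a\ge a-\Delta t$. For $1\le k\le M$, the sums $X_k$ and $Y_k$ become
\begin{equation*}
\max\{X_k,\,X_{k-1}+a\}\quad\text{and}\quad\max\{Y_k,\,Y_{k-1}+\tilde a\}.
\end{equation*}
Since $B_{k-1}+\Delta t\le B_k$, the inequalities \eqref{eq:invariant} persist.

{\it b) Service for a duration $\tau\le\Delta t$.} Suppose that \eqref{eq:invariant} fails at the end of the step. At that moment, let $k$ be the smallest index in $\{0,\ldots,M+1\}$ that maximizes
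\begin{equation*}
E_k=X_k-Y_k-B_k .
\end{equation*}
Then $E_k>0$, and $1\le k\le M$ because $E_0=0$ and $E_{M+1}=E_M$. From $E_k>E_{k-1}$ and $E_k\ge E_{k+1}$, we get
\begin{equation}\label{eq:gap}
x_k>y_k+b_k\ge y_{k+1}+b_{k+1}+\Delta t\ge x_{k+1}+\Delta t .
\end{equation}
Thus, the users with the sizes $x_1,\ldots,x_k$ are unfinished and exceed all other admitted users by more than $\Delta t$. No size falls by more than $\Delta t$ in the step, so these users held the first $k$ ranks at its start. Hence $X_k$ fell by exactly $g_k\tau$. On the other hand, $Y_k$ fell by at most $g_k\tau$, by \eqref{eq:capacity} applied to the users that made up $Y_k$ at the start. Therefore $E_k$ was already positive at the start, a contradiction.
\end{IEEEproof}

\subsection{Asymptotic Optimality of the Policy}
The case $k=1$ yields \cite[Theorem~2]{Wu2012} with an explicit error. Taking all $A_i=0$ gives \cite[Theorem~1]{Wu2012}.

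\begin{theorem}\label{thm:main}
Consider the system of Section~\ref{sec:model}, with $M$ users, a common deadline $D$, and any arrival times $A_i\in[0,D)$. For every $\Delta t>0$ and every $t\in[\min_iA_i,D]$,
\begin{equation}\label{eq:main}
\underline{L}^*(t)-M\Delta t\le\underline{L}_{\text{L$^2$HPR}}(t)\le\underline{L}^*(t).
\end{equation}
If the system is underloaded, then $F_i(D)\le M\Delta t$ for all $i$. Thus, in the limit $\Delta t\to0$, L$^2$HPR maximizes the least laxity, uniformly in $t$, and leaves no data undelivered in an underloaded system.
\end{theorem}
\begin{IEEEproof}
Let $\tilde F$ be any schedule and let $A_i\le t$. If user $i$ is admitted by time $t$, Lemma~\ref{lem:invariant} gives $F_i(t)\le x_1\le y_1+M\Delta t$. If not, it arrived less than $\Delta t$ ago, and $F_i(t)\le\tilde F_i(t)+\Delta t$. Hence
\begin{equation}\label{eq:max}
\max_{i:A_i\le t}F_i(t)\le\max_{i:A_i\le t}\tilde F_i(t)+M\Delta t .
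\end{equation}
By \eqref{eq:laxity}, this is the lower bound in \eqref{eq:main}. The upper bound holds because L$^2$HPR is itself a schedule. For an underloaded system, apply \eqref{eq:max} at $t=D$ to a feasible $\tilde F$.
\end{IEEEproof}

The proof of the theorem is now complete. The Appendix adds three remarks on how the vanishing residual relates to exact feasibility.

%%%%%%%%%%
\section{Conclusion and Future Work}\label{sec:conclusion}
%%%%%%%%%%
We have derived the asymptotic optimality of L$^2$HPR, for identical deadlines and a symmetric polymatroid capacity region, from a single invariant. The one line \eqref{eq:gap} takes the place of the two overtaking relations, the least-laxity set, and the separate treatment of completed users in \cite{Wu2012}. We have not tried to optimize the factor $M$ in \eqref{eq:main}, and it would be interesting to know whether it can be replaced by a constant. Our argument does not address unequal deadlines, for which laxity and residual size may rank the users differently.

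%%%%%%%%%%
\appendix[Remarks on Exact Feasibility]
%%%%%%%%%%
{\it a) Every limit schedule is optimal.} The functions $F_i$ are bounded and 1-Lipschitz, uniformly in $\Delta t$. By the Arzel\`a--Ascoli theorem, every sequence $\Delta t\to0$ has a subsequence along which they converge uniformly. The conditions defining a schedule pass to the limit. By Theorem~\ref{thm:main}, each limit is therefore a schedule that attains $\underline{L}^*(t)$ at every $t$, and it is feasible if the system is underloaded.

{\it b) Any slack gives exact feasibility for short slots.} Suppose that some schedule completes all files by a time $T<D$, and let $\Delta t\le(D-T)/(M^2+1)$. At the first $t_n\ge T$, all users are admitted, and \eqref{eq:max} shows that the integer $\sum_i\lceil F_i/\Delta t\rceil$ is at most $M^2$. The first-ranked user is served at rate 1, so this integer drops in every slot until it is zero. Hence L$^2$HPR completes all files by $t_n+M^2\Delta t\le D$.

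{\it c) Without slack, a residual can remain.} We extend the two-user example in \cite{Wu2012}. Let $g_2<2$, and let two files of size $g_2D/2$ arrive at time 0. Serving both at rate $g_2/2$ is feasible. Under L$^2$HPR with $\Delta t=D/N$ and $N$ odd, one user is ranked first in only $m<N/2$ slots. It receives at most $[m+(N-m)(g_2-1)]\Delta t<g_2D/2$. So the bound on $F_i(D)$ in Theorem~\ref{thm:main} cannot be replaced by zero, even for arbitrarily short slots.

\begin{thebibliography}{9}

\bibitem{Sadiq2010}
B.~Sadiq and G.~de~Veciana, ``Balancing SRPT prioritization vs opportunistic gain in wireless systems with flow dynamics,'' in \emph{Proc. 22nd International Teletraffic Congress}, 2010.

\bibitem{Wu2012}
H.~Wu, Y.~Zhang, and X.~Liu, ``Laxity-based opportunistic scheduling with flow-level dynamics and deadlines,'' arXiv:1210.1037, 2012.

\bibitem{Horvath1977}
E.~C. Horvath, S.~Lam, and R.~Sethi, ``A level algorithm for preemptive scheduling,'' \emph{J. ACM}, vol.~24, no.~1, pp.~32--43, 1977.

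\bibitem{Sahni1979}
S.~Sahni and Y.~Cho, ``Nearly on line scheduling of a uniform processor system with release times,'' \emph{SIAM J. Comput.}, vol.~8, no.~2, pp.~275--285, 1979.

\bibitem{Labetoulle1984}
J.~Labetoulle, E.~L. Lawler, J.~K. Lenstra, and A.~H.~G. Rinnooy~Kan, ``Preemptive scheduling of uniform machines subject to release dates,'' in \emph{Progress in Combinatorial Optimization}. Academic Press, 1984, pp.~245--261.

\bibitem{Pinedo}
M.~L. Pinedo, \emph{Scheduling: Theory, Algorithms, and Systems}, 3rd~ed. Springer, 2008.

\bibitem{Yeh2003}
E.~M. Yeh and A.~S. Cohen, ``Throughput and delay optimal resource allocation in multiaccess fading channels,'' in \emph{Proc. IEEE International Symposium on Information Theory}, 2003.

\bibitem{Chen2014}
L.~Chen, N.~Megow, and K.~Schewior, ``New results on online resource minimization,'' arXiv:1407.7998, 2014.

\bibitem{Kuszmaul2021}
W.~Kuszmaul and A.~Westover, ``The variable-processor cup game,'' in \emph{Proc. Innovations in Theoretical Computer Science}, 2021. Theorem numbering follows arXiv:2012.00127.

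\end{thebibliography}

\end{document}
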